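\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\hz}{\hat{z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Jf}{J_{\mathrm{f}}}
\newcommand{\Jo}{J_{\mathrm{o}}}
\newcommand{\SQ}{\texttt{SQ-UCB}}
\newcommand{\AQ}{\texttt{AQ-UCB}}

\title{Reinforcement Learning with Aggregated States\\ Pays Only for Close Calls}
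\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the error of an aggregated state representation has to be paid only at states whose two best actions are nearly tied. Consider $K$ episodes of horizon $H$, with $M$ aggregate states on each of which the optimal state-action values vary by at most $\epsilon$. For $\lambda\ge10\epsilon$, let $\kappa_\lambda\le H$ be the largest expected number of stages per episode at which the action gap is below $\lambda$. An optimistic multi-step variant of Q-learning incurs regret
$5\epsilon\kappa_\lambda K+\tO(\sqrt{H^4M\kappa_\lambda K}+H^5M^2/\lambda+H^3M)$.
The bound $\tO(\sqrt{H^5MK})+6\epsilon HK$ of Dong, Van Roy and Zhou follows by taking $\lambda$ large. If every action gap exceeds $\epsilon$, we obtain regret polylogarithmic in $K$, and this threshold is exact. The results place no restriction on transition probabilities and do not depend on the number of states or actions. They are statistical: the algorithm is not computationally efficient.
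\end{abstract}

\section{Introduction}

State aggregation is one of the simplest forms of generalization in reinforcement learning (RL). The state-action pairs are divided into $M$ groups, and the agent keeps one value estimate for each group. Dong, Van Roy and Zhou \cite{dong2019} showed that an optimistic Q-learning algorithm, \AQ, has regret $\tO(\sqrt{H^5MK})+6\epsilon HK$ over $K$ episodes of horizon $H$, provided that optimal values within a group differ by at most $\epsilon$. This bound charges the aggregation error in each of the $HK$ periods. In this paper we replace $HK$, in both terms, by the expected number of \emph{close calls}, that is, periods in which the two best actions have nearly equal values. The price is an additive term polylogarithmic in $K$. We also identify the exact point at which the linear term can be removed: it can be removed if every action gap is larger than $\epsilon$, and it cannot if gaps may equal $\epsilon$.

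Action gaps are known to speed up learning with tabular representations \cite{simchowitz2019,yang2021,xu2021}, where there is no approximation error. The difficulty under aggregation is that each bootstrap can add $\epsilon$ to the error of an estimate. The accumulated error, of order $\epsilon H$, can hide a gap much larger than $\epsilon$. Indeed, we show that \AQ\ can suffer linear regret when every gap is of order $\epsilon H$.

The closest earlier results on gaps and approximation error restrict the environment. Du, Lee, Mahajan and Wang \cite{du2020} find an optimal policy in \emph{deterministic} systems when $Q^*$ is approximated to within $\cO(\Delta/\sqrt d)$, where $\Delta$ is the smallest positive gap and $d$ is the eluder dimension. Zhang, Fan, He and Gu \cite{zhang2024} obtain bounded regret when rewards and \emph{transition kernels} are linear in $d$ features up to an error $\tO(\Delta/(\sqrt dH^2))$. Liu et al.\ \cite{liu2024} study model errors that shrink with suboptimality, and thus vanish along an optimal policy. We allow arbitrary stochastic transitions and assume only that $Q^*$ is approximated, and our threshold involves neither $H$ nor $M$. On the other hand, \cite{du2020,zhang2024} permit exact ties between optimal actions, whereas we count a tie as a close call.

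Our results also bear on the eventual performance of an agent. Subsequent guarantees for aggregated representations, covering policy gradient methods \cite{russo2020,agarwal2020}, general agent states \cite{dong2022} and concurrent learning \cite{chen2025}, retain a loss proportional to a measure of aggregation error, however large the gaps are. We establish an eventual loss of $\cO(\epsilon)$ per close call, with a matching lower bound. This is related to the action-gap phenomenon of Farahmand \cite{farahmand2011}, which bounds the loss of a greedy policy by the error of a given estimate of $Q^*$. Our bounds involve only the error of the representation.

The algorithm combines several known ideas. The control of error propagation by factors of $1+\cO(1/H)$ is due to Jin et al.\ \cite{jin2018}, and we use it in the blockwise form of Zhang, Zhou and Ji \cite{zhang2020}. The boost by $\epsilon$ comes from \cite{dong2019}. Bootstrapping only at undecided states was proposed for tabular problems by Xu, Ma and Du \cite{xu2021} (see also \cite{zhang2025}), and a search over which states to skip appears in \cite{weisz2023}. In \cite{xu2021}, a state is decided once confidence intervals separate, which need never happen when the intervals have width $\epsilon H$. We instead \emph{learn} where to bootstrap, using multiplicative weights \cite{auer2002,cesa2007}. The main new step is to arrange that an unnecessary bootstrap is accompanied by more regret than its own error can explain. The regret then bounds itself.

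\section{Problem Formulation}

We use the model of \cite{dong2019}. The state space $\mathcal S$ and the action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Every episode starts from the same state $s_1$ and lasts $H$ stages. At stage $h$ the agent observes $s_h$, takes $a_h$, receives $r_h=R_h(s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim\mathrm P_h(\cdot\mid s_h,a_h)$. Neither $R$ nor $\mathrm P$ is known. We write $V_h^*$ and $Q_h^*$ for the optimal value functions, and $G_h=r_h+\dots+r_H$. All values and returns at stage $H+1$ are zero.

The policy $\pi_k$ of episode $k$ may be randomized and may depend on the history of that episode. Let $\cF_k$ contain everything that happens in the first $k$ episodes, and let $\E_k=\E[\,\cdot\mid\cF_{k-1}]$. The regret is $\regret(K)=\sum_{k=1}^K\reg_k$, where, by the Bellman equation,
\begin{equation}\label{eq:pdl}
\reg_k=V_1^*(s_1)-V_1^{\pi_k}(s_1)=\E_k\sum_{h=1}^H\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big].
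\end{equation}
We attach a superscript $k$ to a quantity from episode $k$ only where this is needed for clarity.

The agent is given maps $\phi_h:\mathcal S\times\mathcal A\to[M]$ and a number $\epsilon\in[0,H]$.

\begin{definition}[\cite{dong2019}]
The maps $\{\phi_h\}$ form an $\epsilon$-error aggregation if $|Q_h^*(s,a)-Q_h^*(s',a')|\le\epsilon$ whenever $\phi_h(s,a)=\phi_h(s',a')$.
\end{definition}

We call a pair $x=(h,m)\in[H]\times[M]$ a \emph{cell}. The cell visited at stage $h$ is $x_h=(h,\phi_h(s_h,a_h))$. For a function $F$ on cells, $F_h(s,a)$ stands for $F(h,\phi_h(s,a))$.

\begin{definition}
The action gap $\gap_h(s)$ is the largest entry of $(Q_h^*(s,a))_{a\in\mathcal A}$ minus the second largest. Given $\lambda>0$, stage $h$ is a close call if $\gap_h(s_h)<\lambda$. We set
\[
\kappa_\lambda=\max_\pi\ \E^\pi\sum_{h=1}^H\ind\{\gap_h(s_h)<\lambda\}\in[0,H].
\]
\end{definition}

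The number $\kappa_\lambda$ is defined for every MDP, and the agent does not know it.

\section{Algorithm}

We now describe Segmented Q-learning with Upper Confidence Bounds (\SQ), stated as Algorithm~\ref{alg:main}. It keeps an estimate $\hQ(x)$ for each cell, which stays fixed during an episode. Its parameters are a boost $b\ge0$, an integer $B\ge2$ and a rate $\eta>0$. For a failure probability $\delta\in(0,1)$, let
\[
\iota=\log\frac{20HMK^2}{\delta},\qquad D=BH,\qquad \beta_0=\frac{4HM\iota}{\eta},\qquad \beta(n)=2H\sqrt{n\iota}+\beta_0 .
\]

The algorithm \emph{cuts} each trajectory at some of its stages, and bootstraps only there. The cuts divide the trajectory into \emph{segments}. A segment that starts with a cut at stage $h$ is \emph{owned} by the cell $x_h$. The first segment is owned by an additional \emph{root}; it starts at stage $0$, with $r_0=0$. If a segment starts at $h$ and the next cut is at $t$, its \emph{target} is
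\begin{equation}\label{eq:target}
Y=r_h+\dots+r_{t-1}+\hQ(x_t)+c_t ,
\end{equation}
where $c_t$ is a correction specified below. For the last segment, $t=H+1$ and $\hQ(x_t)=c_t=0$. The successive segments owned by a cell are grouped into \emph{blocks} of lengths
\[
n_1=D,\qquad n_{j+1}=\lfloor(1+1/D)n_j\rfloor .
\]
The segments owned by the root form a single block.

Each segment is supervised by an \emph{adviser}, which encodes a guess about how the values of the cells compare. Formally, an adviser is a pair $z=(f,g)$ of maps from cells to $\{0,\dots,M\}$. It \emph{endorses} action $a$ at $(h,s)$ if $f_h(s,a')\le g_h(s,a)$ for all $a'\ne a$. Its policy $\pi_h^z(s)$ is the first maximizer of $f_h(s,\cdot)$. The set $\cZ$ of advisers satisfies $\log|\cZ|\le2HM\iota$. Each owner $x$ keeps weights $w_x(z)$, and draws advisers with probabilities proportional to them.

\begin{algorithm}[tb]
\caption{\SQ}\label{alg:main}
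\begin{algorithmic}[1]
\STATE {\bf Input:} $\{\phi_h\}$, $K$, $\delta$, and Rule I or Rule II with its parameters $b,B,\eta$
\STATE Set $\hQ\equiv H$, and $w_x\equiv1$ for every owner $x$
\FOR{episode $k=1,\dots,K$}
\STATE Open a segment owned by the root and draw its adviser
\FOR{stage $t=1,\dots,H$}
\STATE Observe $s_t$ and take the action $a_t$ prescribed by the rule
\STATE If the rule cuts at $t$, open a segment owned by $x_t$ and draw its adviser
\ENDFOR
\STATE For each segment, compute \eqref{eq:target} and update its owner's weights according to the rule
\FOR{each cell $x$ that has just filled a block, with targets $Y_1,\dots,Y_n$}
\STATE $\hQ(x)\leftarrow\min\{H,\ b+(Y_1+\dots+Y_n+\beta(n))/n\}$, and reset $w_x\equiv1$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

It remains to say how actions and cuts are chosen. We give one rule for general MDPs and one for the exact threshold. In both, consider a segment that starts at stage $h$. Let $w$ be the weights of its owner, $\rho$ their normalization, and $\hz\sim\rho$ its adviser.

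\paragraph{Rule I.} Given $\lambda>0$, set
\[
b=\epsilon,\quad B=20,\quad \eta=\frac{\lambda}{224H^2},\quad \psi=12\sqrt{BH^4M\iota},\quad y_i=\min\Big\{\epsilon+\frac{\psi}{\sqrt i},\ \frac\lambda8\Big\}.
\]
At stage $t>h$, let $a^1$ and $a^2$ be the best and second best actions according to $\hQ_t(s_t,\cdot)$, with ties broken in a fixed order. The stage is \emph{contested} if $\hQ_t(s_t,a^1)-\hQ_t(s_t,a^2)\le\lambda/4$.
\begin{itemize}
\item At the $i$-th contested stage of the entire run, take $a^2$ with probability $4y_i/\lambda\le1/2$, and $a^1$ otherwise. Make a \emph{forced cut}, with $c_t=\hQ_t(s_t,a^1)-\hQ_t(s_t,a_t)$.
\item At an uncontested stage, take $a^1$. If $\hz$ does not endorse $a^1$, make an \emph{optional cut}, with $c_t=-\lambda/8$.
\end{itemize}
Within an episode the advisers do not influence the actions. Afterwards, we can therefore compute the target $Y^z$ that the segment would have had under any adviser $z$. Let $\tY^z$ be the same quantity with $-\lambda/7$ in place of the correction $-\lambda/8$. The update is
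$w(z)\leftarrow w(z)\exp(\eta(\tY^z-Y))$.

\paragraph{Rule II.} Given $\Delta\in(\epsilon,1]$, set
\[
B=\Big\lceil\frac{8\Delta}{\Delta-\epsilon}\Big\rceil,\qquad \zeta=\frac\Delta B,\qquad b=\epsilon+\zeta,\qquad \eta=\frac{\zeta}{32BH^2}.
\]
For an adviser $z$ and $h\le t\le H$, let
\[
p_t^z=\rho\big\{z':\pi_j^{z'}(s_j)=\pi_j^z(s_j)\text{ for all }h<j\le t\big\},\qquad p^z_{H+1}=p^z_H .
\]
Let $\tau^z$ be the first $t\le H$ with $p_t^z<1/B$, or $H+1$ if there is none. The agent follows $\pi^{\hz}$ up to and including stage $\min\{\tau^{\hz},H\}$. If $\tau^{\hz}\le H$, it cuts there with zero correction. After the episode it computes
\[
L^z=\frac{\ind\{\pi_t^z(s_t)=\pi_t^{\hz}(s_t)\text{ for all }h<t<\tau^z\}}{p^z_{\tau^z-1}},\qquad
Y^z=\sum_{t=h}^{\tau^z-1}r_t+\hQ_{\tau^z}\big(s_{\tau^z},\pi^z_{\tau^z}(s_{\tau^z})\big),
\]
and updates $w(z)\leftarrow w(z)\,(1+\eta(L^zY^z-Y))$.

Under either rule, induction over episodes shows that $\hQ\in[0,H]$ and that $Y$, $Y^z$ and $\tY^z$ lie in $[0,2H]$. For Rule I, this uses that $\hQ_t(s_t,a^1)>\lambda/4$ at an uncontested stage. Each owner stores $(M+1)^{2HM}$ weights, so the time and space requirements are exponential in $HM$.

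\section{Main Results}

Our main result holds for every MDP. Throughout, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let $\{\phi_h\}$ be an $\epsilon$-error aggregation, and let $\lambda>0$ satisfy $\lambda\ge10\epsilon$. With probability at least $1-\delta$, \SQ\ with Rule I satisfies
\[
\regret(K)\le5\epsilon\kappa_\lambda K+C\Big(\sqrt{H^4M\kappa_\lambda K\iota}+\frac{H^5M^2\iota^2}{\lambda}+H^3M\iota\Big).
\]
\end{theorem}

Theorem~\ref{thm:main} contains the bound of \cite{dong2019}, up to the constant and the logarithm in its square-root term. Take $\lambda\ge H^2M\iota$ and use $\kappa_\lambda\le H$. The last two terms are then at most $\sqrt{H^5MK\iota}$ when $K\ge HM\iota$, and for smaller $K$ so is the trivial bound $HK$. Hence the regret is at most $5\epsilon HK+\cO(\sqrt{H^5MK\iota})$.

With $\lambda=10\epsilon>0$, the eventual loss per episode falls from $6\epsilon H$ to $5\epsilon\kappa_{10\epsilon}$. If an episode contains a bounded number of close calls, the loss over the \emph{whole episode} is $\cO(\epsilon)$, whatever the horizon. Under a margin condition $\kappa_\lambda=\cO(H\lambda^\alpha)$, the loss per period is $\cO(\epsilon^{1+\alpha})$.

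When all gaps are at least $10\epsilon$, Theorem~\ref{thm:main} gives regret polylogarithmic in $K$. The second rule lowers this threshold to $\epsilon$. Note that gaps at stage $H$ never exceed $1$.

\begin{theorem}\label{thm:sharp}
Let $\{\phi_h\}$ be an $\epsilon$-error aggregation, and suppose that $\gap_h(s)\ge\Delta>\epsilon$ for all $h$ and $s$. With probability at least $1-\delta$, \SQ\ with Rule II satisfies
\[
\regret(K)\le C\Big(\frac{\Delta}{\Delta-\epsilon}\Big)^4\,\frac{H^5M^2\iota^2}{\Delta}.
\]
\end{theorem}

Neither theorem can be obtained through a finer analysis of \AQ.

\begin{proposition}\label{prop:aq}
Let $H\ge4$ and $0<\epsilon\le1/(3(H-3))$. There is an MDP with an $\epsilon$-error aggregation in which every action gap equals $(H-3)\epsilon/3$, and on which \AQ, tuned as in \cite[Theorem 1]{dong2019} with $\delta$ fixed, has $\liminf_{K\to\infty}\E[\regret(K)]/K>0$.
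\end{proposition}

Theorem~\ref{thm:sharp} and Proposition~\ref{prop:aq} are proved in Appendices~\ref{app:sharp} and~\ref{app:aq}. Our last result is an elementary lower bound.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1$, $\kappa\in[H-1]$ and $K\ge1$. For every algorithm there is an MDP with an $\epsilon$-error aggregation and $M=2$, whose action gaps equal $\epsilon$ at $\kappa$ stages and $1$ at the others, such that $\E[\regret(K)]\ge\epsilon\kappa K/4$.
\end{theorem}

\begin{proof}
Take $K$ states, two actions, uniformly random transitions, and $\phi_h(s,a)=a$. At stages $2,\dots,\kappa+1$, each pair $(h,s)$ has one action with reward $\epsilon$ and one with reward $0$, assigned independently and uniformly at random. At the other stages, action $1$ has reward $1$ and action $2$ has reward $0$. Since $Q_h^*-R_h$ is constant for each $h$, the aggregation error and the gaps are as claimed. At each of the $\kappa$ stages, the state in episode $k$ is new to that stage with probability at least $1-(k-1)/K$. At a new state, any algorithm errs with probability $1/2$. Summing in \eqref{eq:pdl} gives the bound on average over the assignment, and hence for some assignment.
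\end{proof}

In these instances $\kappa_\lambda=\kappa$ for all $\lambda\in(\epsilon,1]$, so the linear term of Theorem~\ref{thm:main} is optimal up to a constant factor. Moreover, all gaps are at least $\epsilon$. Thus the condition $\Delta>\epsilon$ in Theorem~\ref{thm:sharp} cannot be relaxed to $\Delta\ge\epsilon$ in any sublinear bound that is independent of the number of states.

We do not claim that the powers of $H$ and $M$ in the other terms are optimal. We also leave open whether the same guarantees can be attained in polynomial time, without $\lambda$ or $\Delta$ as an input, or without a charge for exact ties.

\section{Proof Outline of Theorem \ref{thm:main}}

This section explains the three steps of the argument; Appendix~\ref{app:main} gives the full proof. Let $U(x)$ be the largest value of $Q^*$ on the cell $x$. Let $\Jf$ and $\Jo$ be the total numbers of forced and optional cuts, and let $J=\Jf+\Jo$.

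\subsection{Optimism}

A multi-step target is biased downward if the segment passes through a suboptimal action. One adviser, which we call \emph{honest}, avoids this bias. It endorses an action exactly when its $U$-value leads all others by at least $\epsilon$, and such an action is optimal. Suppose that $\hQ\ge U$, and that this adviser refuses $a^1$ at an uncontested stage. Then
\[
V_t^*(s_t)\le\hQ_t(s_t,a^2)+\epsilon<\hQ_t(s_t,a^1)-\lambda/4+\epsilon ,
\]
so the target stays optimistic despite the negative correction. Exponential weights produce targets almost as large as those of the honest adviser. Advisers differ only through optional cuts, and the slack between $\lambda/7$ and $\lambda/8$ pays for the variance of each such cut. The search over advisers therefore costs $\beta_0$ per block, regardless of the length of the block. This keeps $\log|\cZ|$ out of the square-root term.

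\subsection{Upper Bound for On-Policy Errors}

Each estimate is an average of targets from the preceding block, plus $\epsilon$ and a bonus. The differences between estimates and targets telescope along a trajectory. Up to lower-order terms and a factor close to one, this bounds the regret by
\[
\epsilon J+\psi\sqrt J+\sum_{\text{cuts}}c_t .
\]
The number of cuts has taken the place of the number of periods.

\subsection{Concluding the Proof}

Optional cuts pay for themselves, since $\lambda/8>\epsilon$. The $i$-th forced cut contributes about $y_i$ through the first two terms, and at most $y_i$ in expectation through its correction. If the stage is not a close call, one of $a^1,a^2$ is suboptimal by at least $\lambda$, and the randomization makes the expected regret at that stage at least $4y_i$. Such stages therefore account for at most about half of the regret. Moving this half to the left-hand side leaves a sum over close calls, which is of order $\epsilon\kappa_\lambda K+\psi\sqrt{\kappa_\lambda K}$.

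\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following notation here and in Appendix~\ref{app:sharp}.
\begin{itemize}
\item $U(x)$ is the maximum of $Q^*$ on the cell $x$, or $0$ if the cell is empty. Thus $U_h(s,a)-\epsilon\le Q_h^*(s,a)\le U_h(s,a)\le H$.
\item $z^*=(f^*,g^*)$ is the honest adviser, given by
\[
f^*(h,m)=|\{m':U(h,m')\le U(h,m)\}|,\qquad g^*(h,m)=|\{m':U(h,m')\le U(h,m)-\epsilon\}| .
\]
Within a stage, $f^*$ orders the cells as $U$ does. Also, $f^*(h,m')\le g^*(h,m)$ if and only if $U(h,m')\le U(h,m)-\epsilon$. We shorten the superscript $z^*$ to $*$.
\item $Y_0^k$ is the target of the root segment in episode $k$, and $J$ is the total number of cuts.
\item $\Gamma^+$ and $\Gamma^-$ are the sums of $\max\{c_t,0\}$ and $\max\{-c_t,0\}$ over all cuts.
\item $\theta=B/(B-1)$.
\end{itemize}
A \emph{prefix} of a block consists of its first few segments. We call the run \emph{sound} if, for every cell $x$, every $j$ and every prefix $I$ of the $j$-th block of $x$,
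\begin{equation}\label{eq:sound}
\sum_{i\in I}\big(Y_i+b-U(x)\big)+\beta(n_j)\ge0 .
\end{equation}
If \eqref{eq:sound} holds for all blocks filled before episode $k$, then $\hQ\ge U$ during episode $k$.

We will use Ville's inequality: a nonnegative supermartingale ever exceeds $e^\iota$ times its initial value with probability at most $e^{-\iota}$. We also need two standard concentration bounds.

\begin{lemma}\label{lem:conc}
(a) Let $X_1,X_2,\dots$ be adapted to a filtration, with $|X_i|\le c$, and let $\E_i$ denote expectation given the past. Fix $\nu\in(0,1]$ and $n$. With probability at least $1-e^{-\iota}$,
\[
\sum_{i\le n}(X_i-\E_iX_i)\le\nu\sum_{i\le n}\E_i|X_i|+\frac{c\iota}{\nu}.
\]
(b) Let $\cF_{k-1}\subseteq\cG_k\subseteq\cF_k$. Let $I_k\in\{0,1\}$ be $\cG_k$-measurable, and let $X_k\in[0,c]$ be $\cF_k$-measurable. With probability at least $1-2Ke^{-\iota}$, for all $k'\le K$,
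\[
\Big|\sum_{k\le k'}I_k\big(X_k-\E[X_k\mid\cG_k]\big)\Big|\le c\Big(\iota\sum_{k\le k'}I_k\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
(a) Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E_i\exp(\nu X_i/c)\le\exp(\nu\E_iX_i/c+\nu^2\E_i|X_i|/c)$. Apply Ville's inequality. (b) Fix $n\le K$ and keep only the first $n$ terms with $I_k=1$. By Hoeffding's lemma and the Chernoff bound, their sum exceeds $c\sqrt{n\iota}$ in absolute value with probability at most $2e^{-2\iota}$. Take a union bound over $n$.
\end{proof}

At most $HMK+1$ blocks can contain a segment. For each of them we will use Ville's inequality at most twice and part (b) once. In addition, we use part (b) $H$ times and part (a) at most four times. The total failure probability is at most $14HMK^2e^{-\iota}\le\delta$. We work on the event that none of these bounds fails. The same count applies in Appendix~\ref{app:sharp}.

\subsection{Optimism}

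We first compare the realized targets with those of the honest adviser.

\begin{lemma}\label{lem:hedge}
Under Rule I, every prefix $I$ of every block, including that of the root, satisfies $\sum_{i\in I}(\tY_i^*-Y_i)\le\beta_0$.
\end{lemma}

\begin{proof}
We may suppose that every owner draws its adviser, independently, at the start of the episode. The trajectory is independent of these draws. Whether $x$ owns a segment depends only on the trajectory and on the draws of owners at earlier stages. Condition on these and on the earlier episodes. Then all $Y^z$ and $\tY^z$ are fixed, and the adviser of $x$ still has law $\rho$.

Let $Y^\circ$ be the target that the segment would have without optional cuts. If $z$ makes no optional cut in this segment, then $Y^z=\tY^z=Y^\circ$. Otherwise $Y^z-\tY^z=\lambda/56$. Putting $u=(Y^z+\tY^z)/2-Y^\circ\in[-2H,2H]$, we then have
\[
e^{\eta(\tY^z-Y^\circ)}+e^{-\eta(Y^z-Y^\circ)}=2e^{-\eta\lambda/112}\cosh(\eta u)\le2\exp\Big(-\frac{\eta\lambda}{112}+2\eta^2H^2\Big)=2 .
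\]
So the left-hand side is at most $2$ for every $z$. Averaging over $\rho$ and applying the AM--GM inequality gives
\[
\Big(\sum_z\rho(z)e^{\eta\tY^z}\Big)\Big(\sum_z\rho(z)e^{-\eta Y^z}\Big)\le1 .
\]
Since $Y=Y^{\hz}$, this product is the expected factor by which the total weight of $x$ changes. The total weight is therefore a supermartingale within a block, and it starts from $|\cZ|$. By Ville's inequality,
\[
\exp\Big(\eta\sum_{i\in I}(\tY_i^*-Y_i)\Big)=w_x(z^*)\le|\cZ|e^\iota\le e^{\eta\beta_0}.\qedhere
\]
\end{proof}

Next, consider a segment that starts at stage $h$. Let $\tau^*\le H+1$ be the stage at which it would end under $z^*$, and define
\[
X=r_h+\dots+r_{\tau^*-1}+V^*_{\tau^*}(s_{\tau^*})\in[0,H].
\]
For $h<t<\tau^*$, the action $a_t$ is endorsed by $z^*$. It is optimal, because for all $a\ne a_t$,
\[
Q_t^*(s_t,a_t)\ge U_t(s_t,a_t)-\epsilon\ge U_t(s_t,a)\ge Q_t^*(s_t,a).
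\]
Whether $\tau^*=t$ is known once $s_t$ is observed. By optional stopping,
\begin{equation}\label{eq:unbiased}
\E[X\mid\text{history when the segment opens}]=Q_h^*(s_h,a_h),
\end{equation}
where the right-hand side is read as $V_1^*(s_1)$ for the root.

We claim that, whenever $\hQ\ge U$,
\begin{equation}\label{eq:honest}
\tY^*\ge X+\frac{\lambda}{140}\ind\{z^*\text{ ends the segment with an optional cut}\}.
\end{equation}
If $\tau^*=H+1$, then $\tY^*=X$. At a forced cut, $\tY^*$ bootstraps from $\max_a\hQ_{\tau^*}(s_{\tau^*},a)\ge V^*_{\tau^*}(s_{\tau^*})$. Now suppose that the cut at $t=\tau^*$ is optional. Every $a\ne a^1$ has $U_t(s_t,a)\le\hQ_t(s_t,a^2)$. Since $a^1$ is not endorsed, some $a\ne a^1$ has $U_t(s_t,a^1)<U_t(s_t,a)+\epsilon$. As the stage is uncontested,
\[
V_t^*(s_t)\le\hQ_t(s_t,a^2)+\epsilon\le\hQ_t(s_t,a^1)-\frac\lambda4+\frac{\lambda}{10}=\hQ_t(s_t,a^1)-\frac\lambda7-\frac{\lambda}{140}.
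\]
This proves \eqref{eq:honest}.

\begin{lemma}\label{lem:sound}
Under Rule I, the run is sound.
\end{lemma}

\begin{proof}
A cell owns at most one segment per episode. By \eqref{eq:unbiased} and Lemma~\ref{lem:conc}(b), every prefix $I$ of the $j$-th block of $x$ satisfies
\[
\sum_{i\in I}X_i\ge|I|\,(U(x)-\epsilon)-H\sqrt{n_j\iota}.
\]
Suppose that $\hQ\ge U$ in episodes $1,\dots,k$, as is true for $k=1$. For a prefix contained in these episodes, Lemma~\ref{lem:hedge} and \eqref{eq:honest} give $\sum_{I}Y_i\ge\sum_IX_i-\beta_0$. Hence \eqref{eq:sound} holds for that prefix. It follows that $\hQ\ge U$ in episode $k+1$, which completes the induction.
\end{proof}

\subsection{Upper Bound for On-Policy Errors}

The next lemma applies to both rules.

\begin{lemma}\label{lem:account}
Let $\Xi=3BH^2M\iota(3H+\beta_0)$. If the run is sound, then
\[
\sum_{k=1}^K(Y_0^k-G_1^k)\le\theta\Big(bJ+\Gamma^++11\sqrt{BH^4M\iota J}+\Xi\Big)-\Gamma^- .
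\]
\end{lemma}

\begin{proof}
\emph{Step 1: a single cell.} Suppose that $x$ owns $J_x$ segments, which occupy blocks $1,\dots,\ell$. Let $q_i$ be the value of $\hQ(x)$ during its $i$-th segment, and let $\omega_x=\sum_i(q_i-U(x))$. Every term of this sum is nonnegative. Let $S_j\ge0$ be the left-hand side of \eqref{eq:sound} when $I$ consists of all segments in block $j$. Block $1$ contributes at most $DH$ to $\omega_x$. During block $j+1$ we have $q_i-U(x)\le S_j/n_j$. Therefore
\[
\omega_x\le DH+\Big(1+\frac1D\Big)\sum_{j\le\ell}S_j,\qquad
\sum_{j\le\ell}S_j=\omega_x-\sum_i(q_i-Y_i)+bJ_x+\sum_{j\le\ell}\beta(n_j).
\]
Dividing the inequality by $1+1/D$ and rearranging yields
\begin{equation}\label{eq:cell}
\sum_i(q_i-Y_i)\le\frac{\omega_x}{D}+bJ_x+A_x,\qquad\text{where } A_x=DH+\sum_{j\le\ell}\beta(n_j).
\end{equation}

\emph{Step 2: the bonuses.} Since $n_j\ge D$, we have $(1+\frac1{2D})n_j\le n_{j+1}\le2n_j$. All blocks before the last are full, so they have length at most $K$. This gives $\ell\le2+3D\log K\le3D\iota$. The partial sums $\bar n_j=n_1+\dots+n_j$ satisfy $\bar n_j\le3Dn_j$ and $\bar n_\ell\le D+2J_x$. Hence
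\[
\sum_{j\le\ell}\sqrt{n_j}\le\sqrt{3D}\sum_{j\le\ell}\frac{n_j}{\sqrt{\bar n_j}}\le2\sqrt{3D\bar n_\ell}\le4D+5\sqrt{DJ_x}.
\]
There are $HM$ cells and $\sum_xJ_x=J$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bonus}
A:=\sum_xA_x\le BH^3M(1+8\sqrt\iota)+3BH^2M\iota\beta_0+10\sqrt{BH^4M\iota J}\le\Xi+10\sqrt{BH^4M\iota J}.
\end{equation}

\emph{Step 3: telescoping.} Let $\Omega_h$ be the sum of $\omega_x$ over the cells at stage $h$, and let $\Omega=\sum_h\Omega_h$. Fix $h$. In each episode, let $\sigma$ be the first cut at a stage $\ge h$, or $H+1$ if there is none. Write $Y_{(t)}$ for the target of the segment that starts at $t$. By \eqref{eq:target},
\begin{equation}\label{eq:telescope}
\hQ(x_\sigma)-G_\sigma=\sum_{\text{cuts }t\ge h}\big(\hQ(x_t)-Y_{(t)}\big)+\sum_{\text{cuts }t>\sigma}c_t .
\end{equation}
Sum over episodes and apply \eqref{eq:cell}, whose right-hand side is nonnegative for every cell:
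\[
\sum_k\big(\hQ(x_\sigma)-G_\sigma\big)\le\frac\Omega D+bJ+A+\Gamma^+ .
\]
Given the history through $(s_\sigma,a_\sigma)$, the mean of $G_\sigma$ is at most $Q^*_\sigma(s_\sigma,a_\sigma)\le U(x_\sigma)$. At most $J$ episodes have $\sigma\le H$. By Lemma~\ref{lem:conc}(b),
\[
\sum_k\big(\hQ(x_\sigma)-G_\sigma\big)\ge\sum_k\big(\hQ(x_\sigma)-U(x_\sigma)\big)-H\sqrt{\iota J}\ge\Omega_h-H\sqrt{\iota J}.
\]
Thus $\Omega_h\le\Omega/D+T$, where $T=bJ+A+\Gamma^++H\sqrt{\iota J}$. Summing over $h$ and using $D=BH$, we get $\Omega/D\le(\Omega/D+T)/B$. Equivalently, $\Omega/D+T\le\theta T$.

Finally, take $h=1$. Then $Y_0-G_1=\hQ(x_\sigma)+c_\sigma-G_\sigma$, so \eqref{eq:telescope} and \eqref{eq:cell} give
\[
\sum_k(Y_0^k-G_1^k)\le\frac\Omega D+bJ+A+\Gamma^+-\Gamma^-\le\theta T-\Gamma^- .
\]
The lemma follows from \eqref{eq:bonus}.
\end{proof}

\subsection{Concluding the Proof}

Let $\Upsilon=H^3M\iota+H^5M^2\iota^2/\lambda$. Under Rule I we have $\theta=20/19$, and each of $\beta_0$, $\Xi$ and $\psi^2/\lambda$ is $\cO(\Upsilon)$. All four applications of Lemma~\ref{lem:conc}(a) in this subsection use $\nu=1/100$.

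\paragraph{From regret to root targets.} Let $\tau^*$ and $X^k$ refer to the root segment of episode $k$, so that $X^k-G_1^k=V^*_{\tau^*}(s_{\tau^*})-G_{\tau^*}$. Let $\Lambda_k\in[0,H]$ be the mean of this difference given the history through $s_{\tau^*}$. By \eqref{eq:unbiased}, $\E_k\Lambda_k=\reg_k$. Lemma~\ref{lem:conc}(a), applied to $-\Lambda_k$, gives
\[
0.99\,\regret(K)\le\sum_k\Lambda_k+100H\iota .
\]
Let $n^*$ be the number of root segments that $z^*$ would end with an optional cut. Every other episode with $\tau^*\le H$ contains a forced cut. Applying Lemma~\ref{lem:conc}(b) to $G_{\tau^*}$, and then \eqref{eq:honest} and Lemma~\ref{lem:hedge}, we obtain
\begin{align*}
\sum_k\Lambda_k&\le\sum_k(X^k-G_1^k)+H\sqrt{\iota(\Jf+n^*)}\\
&\le\sum_k(Y_0^k-G_1^k)+\beta_0+H\sqrt{\iota\Jf}+\Big(H\sqrt{\iota n^*}-\frac{\lambda n^*}{140}\Big).
\end{align*}
The last bracket is at most $35H^2\iota/\lambda$. Now use Lemmas~\ref{lem:sound} and~\ref{lem:account}, with $\Gamma^-=\lambda\Jo/8$:
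\[
0.99\,\regret(K)\le\theta\big(\epsilon\Jf+\psi\sqrt{\Jf}+\Gamma^+\big)+\Big(\theta\epsilon\Jo+\theta\psi\sqrt{\Jo}-\frac{\lambda\Jo}{8}\Big)+\cO(\Upsilon).
\]
Since $\lambda/8-\theta\epsilon\ge3\lambda/152$, the second bracket is at most $15\psi^2/\lambda$. Therefore
\begin{equation}\label{eq:forced}
0.99\,\regret(K)\le\theta\big(\epsilon\Jf+\psi\sqrt{\Jf}+\Gamma^+\big)+\cO(\Upsilon).
\end{equation}

\paragraph{The cost of forced cuts.} Let $W=\sum_{i\le\Jf}y_i$. The cap $\lambda/8$ in the definition of $y_i$ matters only if $\psi/\sqrt i>\lambda/40$, and it then removes at most $\psi/\sqrt i$. Hence
\[
\epsilon\Jf+\psi\sqrt{\Jf}\le\sum_{i\le\Jf}\Big(\epsilon+\frac{\psi}{\sqrt i}\Big)\le W+\frac{80\psi^2}{\lambda}.
\]
The correction at the $i$-th forced cut lies in $[0,H]$. Given the history through the current state, its mean is at most $(4y_i/\lambda)(\lambda/4)=y_i$. Lemma~\ref{lem:conc}(a), applied period by period, gives $\Gamma^+\le1.01W+100H\iota$. As $2.01\,\theta/0.99<2.14$, inequality \eqref{eq:forced} becomes
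\begin{equation}\label{eq:W}
\regret(K)\le2.14\,W+\cO(\Upsilon).
\end{equation}

\paragraph{Self-bounding.} Write $W=W'+W''$, where $W'$ collects the forced cuts made at close calls. The total number $N$ of close calls satisfies $N\le1.01\kappa_\lambda K+100H\iota$, by Lemma~\ref{lem:conc}(a). Since $W'$ is a sum over at most $N$ distinct indices $i$, and $\epsilon\le H$,
\begin{equation}\label{eq:close}
W'\le\epsilon N+2\psi\sqrt N\le1.01\,\epsilon\kappa_\lambda K+\cO\big(\psi\sqrt{\kappa_\lambda K}+\Upsilon\big).
\end{equation}
Suppose that the $i$-th forced cut is not at a close call. Then one of the distinct actions $a^1,a^2$ is suboptimal by at least $\lambda$, and each is taken with probability at least $4y_i/\lambda$. The conditional mean of $V_t^*(s_t)-Q_t^*(s_t,a_t)$ is thus at least $4y_i$. By \eqref{eq:pdl}, the contribution $W''_k$ of episode $k$ to $W''$ satisfies $\E_kW''_k\le\reg_k/4$. If $\lambda>H$, every stage is a close call and $W''=0$. Otherwise $W''_k\le H^2$, and Lemma~\ref{lem:conc}(a) applies. In both cases,
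\begin{equation}\label{eq:far}
W''\le0.2525\,\regret(K)+100H^2\iota .
\end{equation}
Substituting \eqref{eq:close} and \eqref{eq:far} into \eqref{eq:W} gives
\[
\regret(K)\le0.55\,\regret(K)+2.2\,\epsilon\kappa_\lambda K+\cO\big(\psi\sqrt{\kappa_\lambda K}+\Upsilon\big).
\]
Since $2.2/0.45<5$, Theorem~\ref{thm:main} follows. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The optimal policy $\pi^*$ is unique. Every suboptimal action $a$ satisfies
\[
U_h(s,a)\le V_h^*(s)-\Delta+\epsilon<V_h^*(s)\le U_h(s,\pi_h^*(s)),
\]
so the policy of the honest adviser is $\pi^*$.

Consider a segment that starts at stage $h$. Let $\bar\E$ denote expectation given the history at the moment it opens, before its adviser is drawn. Let $\bar\E^z$ be the corresponding expectation when $\pi^z$ is followed from stage $h+1$ on. Fix states $s_{h+1},\dots,s_t$ along which $\tau^z=t$. The drawn adviser agrees with $z$ on $s_{h+1},\dots,s_{t-1}$ with probability $p^z_{t-1}$. If it does, no cut occurs before $t$ along these states, and they arise with the same probability as under $\pi^z$. Hence, for any function $\varphi$ of the states up to stage $\tau^z$,
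\begin{equation}\label{eq:iw}
\bar\E[L^z\varphi]=\bar\E^z[\varphi].
\end{equation}
Say that the segment \emph{errs} if $a_t\ne\pi_t^*(s_t)$ for some $h<t\le\min\{\tau^{\hz},H\}$, and let $d$ be the conditional probability of this event. The same argument, now requiring agreement at the last stage as well, gives
\begin{equation}\label{eq:d}
d=\bar\E^*[1-p^*_{\tau^*}],\qquad
\bar\E\,\ind\{\tau^{\hz}\le H,\text{ no error}\}=\bar\E^*\big[p^*_{\tau^*}\ind\{\tau^*\le H\}\big]\le\frac{d}{B-1}.
\end{equation}
The inequality holds because $p<1/B$ implies $p\le(1-p)/(B-1)$. So the segment ends in a cut with probability at most $d+d/(B-1)=\theta d$.

Errors of different segments occur at different stages, and each contributes at least $\Delta$ to the sum in \eqref{eq:pdl}. Let $J^k$ be the number of cuts in episode $k$, and let $d_0^k$ be the value of $d$ for its root segment. We conclude that
\begin{equation}\label{eq:cuts}
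\bar J:=\sum_k\E_kJ^k\le\frac{\theta\,\regret(K)}{\Delta},\qquad\sum_kd_0^k\le\frac{\regret(K)}{\Delta}.
\end{equation}

\subsection{Optimism}

Every weight is multiplied by at least $1-2H\eta\ge1/2$ in an update. By \eqref{eq:iw},
\[
\sum_z\rho(z)\bar\E[L^zY^z]=\sum_z\rho(z)\bar\E^z[Y^z]=\bar\E Y .
\]
The total weight of an owner is thus a positive martingale within a block. Ville's inequality gives $w(z^*)\le|\cZ|e^\iota$ throughout the block.

Let $Z=L^*Y^*-Y=(L^*-1)Y^*+(Y^*-Y)$. We have $Y^*=Y$ unless the segment errs. By \eqref{eq:iw} and \eqref{eq:d}, and since $p^*_{\tau^*-1}\ge\max\{1/B,\,p^*_{\tau^*}\}$,
\[
\bar\E(L^*-1)^2=\bar\E^*\Big[\frac1{p^*_{\tau^*-1}}\Big]-1\le B\,\bar\E^*[1-p^*_{\tau^*-1}]\le Bd .
\]
Hence $\bar\E Z^2\le8H^2(B+1)d\le16BH^2d$. Using $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, together with $32\eta BH^2=\zeta$, we get
\[
\bar\E\big[(1+\eta Z)^{-1}\big]\le\exp\big(-\eta(\bar\E Z-\zeta d)\big).
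\]
So $\exp\big(\eta\sum_i(\bar\E Z_i-\zeta d_i)\big)/w(z^*)$ is a supermartingale along a block. A second use of Ville's inequality shows that every prefix $I$ of every block satisfies
\begin{equation}\label{eq:prod}
\sum_{i\in I}\big(\bar\E^*Y_i^*-\bar\E Y_i\big)=\sum_{i\in I}\bar\E Z_i\le\zeta\sum_{i\in I}d_i+\frac{\log|\cZ|+2\iota}{\eta}\le\zeta\sum_{i\in I}d_i+\beta_0 .
\end{equation}

If $\hQ\ge U$, optional stopping gives $\bar\E^*Y^*\ge Q_h^*(s_h,a_h)$, and $\bar\E^*Y^*\ge V_1^*(s_1)$ for the root. Suppose that $\hQ\ge U$ in episodes $1,\dots,k$, and let $I$ be a prefix of the $j$-th block of a cell $x$ that is contained in these episodes. By Lemma~\ref{lem:conc}(b), \eqref{eq:prod} and $d_i\le1$,
\[
\sum_{i\in I}Y_i\ge\sum_{i\in I}\bar\E Y_i-2H\sqrt{n_j\iota}\ge|I|\,(U(x)-\epsilon-\zeta)-\beta(n_j).
\]
This is \eqref{eq:sound}, so $\hQ\ge U$ in episode $k+1$. By induction, the run is sound.

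\subsection{Concluding the Proof}

Applying \eqref{eq:prod} to the root, we obtain
\[
\regret(K)=\sum_k\big(V_1^*(s_1)-\E_kY_0^k\big)+\sum_k\E_k[Y_0^k-G_1^k]\le\zeta\sum_kd_0^k+\beta_0+\sum_k\E_k[Y_0^k-G_1^k].
\]
We have $|Y_0^k-G_1^k|\le H\ind\{J^k\ge1\}$. Lemma~\ref{lem:conc}(a), first with $\nu=\zeta/H$ and then with $\nu=1/B$, gives
\[
\sum_k\E_k[Y_0^k-G_1^k]\le\sum_k(Y_0^k-G_1^k)+\zeta\bar J+\frac{H^2\iota}{\zeta},\qquad J\le\theta\bar J+BH\iota .
\]
All corrections vanish under Rule II. By Lemma~\ref{lem:account} and the AM--GM inequality,
\[
\sum_k(Y_0^k-G_1^k)\le\theta\Big((\epsilon+2\zeta)J+\frac{31BH^4M\iota}{\zeta}+\Xi\Big).
\]
Combining these bounds with \eqref{eq:cuts}, and using $\beta_0=128B^2H^3M\iota/\Delta$ and $\Delta\le1$, we find
\[
\regret(K)\le\frac{\zeta+\theta\zeta+\theta^3(\epsilon+2\zeta)}{\Delta}\,\regret(K)+\cO\Big(\frac{B^3H^5M^2\iota^2}{\Delta}\Big).
\]
The choice of $B$ ensures that $\epsilon/\Delta\le1-8/B$. The coefficient of $\regret(K)$ is therefore at most
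\[
\frac{\theta^3(\epsilon+4\zeta)}{\Delta}\le\frac{1-4/B}{1-3/B}\le1-\frac1B .
\]
Hence $\regret(K)=\cO(B^4H^5M^2\iota^2/\Delta)$, which proves Theorem~\ref{thm:sharp}. \qed

\section{Proof of Proposition \ref{prop:aq}}\label{app:aq}

\AQ\ starts from $\hQ\equiv H$. After one random episode it acts greedily, and we let it break ties in a fixed order. Following the $t$-th visit to a cell, it replaces the estimate of that cell by
\[
\min\Big\{H,\ (1-\alpha_t)\hQ(x_h)+\alpha_t\Big(r_h+\max_a\hQ_{h+1}(s_{h+1},a)+\epsilon+2\sqrt{H^3\log(HK/\delta)/t}\Big)\Big\},
\]
where $\alpha_t=(H+1)/(H+t)$ and $\hQ$ is the table used in that episode. The weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$, $1\le i\le t$, sum to one. By \cite[Lemma 4.1]{jin2018},
\begin{equation}\label{eq:jin}
\sum_{i\le t}\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H .
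\end{equation}

\paragraph{The instance.} Let $n=H-3$ and $\Delta=n\epsilon/3$. There are two actions, and the states are \emph{lanes} $0,\dots,n$ and $\star$. At stage $1$, both actions lead to lane $j\in\{0,\dots,n\}$ with probability $\mu_j\propto n^j$. From then on the lane never changes, except at the \emph{fork}, which is lane $0$ at stage $2$. There, action $2$ leads to lane $\star$.

Both actions at the fork have reward $0$. Everywhere else, action $1$ has reward $\Delta$ and action $2$ has reward $0$. At stage $H$ there is an additional reward, equal to $v_H(j)=(n-j)\epsilon$ in lane $j$ and to $v_H(\star)=n\epsilon-\Delta$ in lane $\star$. All rewards lie in $[0,1]$, and action $1$ is optimal everywhere with gap $\Delta$.

Each lane-action pair has its own cell, except that at stage $2+i$, for $1\le i\le n$, lanes $i-1$ and $i$ share one cell for each action. This is an $\epsilon$-error aggregation.

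\paragraph{A comparison function.} For $h=2+i$ and $i=n,\dots,1$, let $v_h$ agree with $v_{h+1}$, except that
\[
v_h(i-1)=v_h(i)=\frac{v_{h+1}(i-1)+n\,v_{h+1}(i)}{n+1}.
\]
For $3\le h\le H$, put $F_h(j,a)=v_h(j)+(H-h+1)(\Delta+\epsilon)-\Delta\ind\{a=2\}$. Put $F_2(j,a)=R_2(j,a)+\epsilon+F_3(j',1)$, where $j'$ is the next lane. Then $F$ is constant on cells and lies in $[0,H]$.

The number $v_3(0)$ is an average of $v_H(0),\dots,v_H(n)$ that gives weight $(n/(n+1))^n\ge1/e$ to $v_H(n)=0$. Hence $v_3(0)\le(1-1/e)n\epsilon$, and
\begin{equation}\label{eq:wrong}
F_2(0,2)-F_2(0,1)=v_3(\star)-v_3(0)\ge(1/e-1/3)\,n\epsilon\ge n\epsilon/30 .
\end{equation}
The cells of lane $\star$ and the cell of action $2$ at the fork are unshared, and their transitions are deterministic. By induction over the updates, $\hQ\ge F$ on these cells at all times.

Now condition on the earlier episodes, and on a greedy episode visiting a given cell $x$ at a stage $h\ge2$. We claim that the mean of $r_h+\epsilon+\max_aF_{h+1}(s_{h+1},a)$ is at most $F(x)$. For an unshared cell there is equality. At a shared cell, the greedy policy takes the same action in both lanes, so their conditional probabilities are $1/(n+1)$ and $n/(n+1)$, and there is equality again. The one exception is stage $3$ when the policy leaves lane $0$ at the fork. In that case the lane is $1$, and the claim follows from $v_4(1)\le n\epsilon=v_4(0)$.

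\paragraph{The regret.} Constants in $\cO(\cdot)$ may now depend on the instance and on $\delta$. Let $T_h=\sum_k(\hQ^k(x_h^k)-F(x_h^k))_+$, summed over the greedy episodes. In such an episode,
\[
\max_a\hQ_{h+1}(s_{h+1},a)-\max_aF_{h+1}(s_{h+1},a)\le\big(\hQ(x_{h+1})-F(x_{h+1})\big)_+ .
\]
Unroll the update, noting that the cap only lowers the estimate. Apply the claim, the Azuma--Hoeffding inequality and the first two parts of \eqref{eq:jin}. With probability at least $1-1/K$, for every cell $x$ at a stage $h\ge2$ and every $t\ge1$, the estimate after visits in episodes $k_1,\dots,k_t$ satisfies
\[
\hQ(x)-F(x)\le\sum_{i\le t}\alpha_t^i\big(\hQ^{k_i}(x_{h+1}^{k_i})-F(x_{h+1}^{k_i})\big)_++\cO\big(\sqrt{\log(K)/t}\big).
\]
Here the positive part is replaced by $H$ if $k_i$ is the random episode. Sum over all visits and use the last part of \eqref{eq:jin}. First visits and the random episode contribute $\cO(1)$, so
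\[
T_h\le(1+1/H)\,T_{h+1}+\cO(\sqrt{K\log K}),\qquad T_{H+1}=0 .
\]
Thus $T_2=\cO(\sqrt{K\log K})$.

Whenever a greedy episode takes action $1$ at the fork, we have $\hQ_2(0,1)\ge\hQ_2(0,2)\ge F_2(0,2)$. By \eqref{eq:wrong}, that episode adds at least $n\epsilon/30$ to $T_2$. The expected number of such episodes is therefore $o(K)$. The fork is reached $\mu_0K$ times in expectation, and each of the remaining visits costs $\Delta$. Hence $\E[\regret(K)]\ge(\mu_0\Delta-o(1))K$. \qed

\end{document}
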